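# On kernel density estimation for absolutely regular sequences without a mixing rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel estimators of the marginal density $f$ of a stationary sequence are considered under the dependence index condition of Castellana and Leadbetter. The sequence is assumed absolutely regular, but no rate of mixing is imposed. If the bandwidth satisfies $nh_n\to\infty$ and $h_n=O(n^{-p})$ for some $p>0$, the centred estimator is shown to have the same normal limit as for independent data at all continuity points with $f>0$, apart from a set of Hausdorff dimension zero. Pairwise independent examples show that exceptional points can occur, and that under strong mixing alone the conclusion can fail almost everywhere.

*density estimation \* stationary sequences \* absolute regularity \* Gaussian coupling*

## 1. Introduction

Castellana and Leadbetter [7] treat the variance and the limit law of a density estimator under separate assumptions. For a kernel estimator with bandwidth $h_n$, the variance behaves as in the independent case if $h_n\beta_n\to0$, where the *dependence index* $\beta_n$ involves only bivariate densities. For asymptotic normality [7, Theorem 4.3] they add a rate of strong mixing. With $h_n=n^{-p}$ and mixing coefficients of order $l^{-a}$, their condition is $a>(1+p)/(1-p)$.

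Rates also appear in the other general results known to us. Robinson [18], Bosq, Merlevède and Peligrad [2] and El Machkouri [8] dispense with the dependence index, but use strong mixing coefficients which are $o(l^{-2})$. A logarithmic rate suffices for the maximal correlation coefficient [3, 22]. Other approaches require further structure, such as linearity [21] or a bound on interlaced correlations [16]. For a fixed function of an absolutely regular Markov chain, a linear bound on the variance gives a normal limit with no rate, though possibly with a smaller variance (cf. Peligrad [17]).

We show that for absolutely regular sequences the rate can be deleted from the theorem of [7]. Suppose that $h_n\beta_n\to0$, $nh_n\to\infty$ and $h_n=O(n^{-p})$ for some $p>0$. Then, however slowly the sequence mixes, the usual normal limit holds at every continuity point with $f>0$ outside a set of Hausdorff dimension zero (Theorem 4.1). Ordinary partial sums behave differently: their central limit theorem can fail for a bounded, pairwise independent, absolutely regular sequence [4].

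The result does not contain that of [7], since absolute regularity is stronger than strong mixing and some points are excluded. We prove that neither concession can be avoided once the rate is dropped. We also confine attention to sequences, to estimators of kernel form and, in Theorem 4.1, to bandwidths which are $O((\log n)^{-a})$ for some $a>6$.

The proof examines the estimator at many points at once. The dependence index bounds the total variance, so it is enough to find a Gaussian component of full size. Such a component is present in samples of length about $1/h_n$, and we show that it survives when the samples are joined. The joining places are chosen from the data, so that the mixing coefficient is paid for only once.

Section 2 gives notation and three lemmas. Section 3 contains the inequality for sums of random vectors on which the argument rests. Asymptotic normality is proved in Section 4, and the counterexamples are in Section 5.

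## 2. Notation and preliminary results

Let $\{X_i;\ i\ge1\}$ be strictly stationary with marginal density $f$, and let $f_j$ be the density of $(X_1,X_{1+j})$. The dependence index of [7] is

$$\beta_n=\sup_{x,y}\sum_{j=1}^n|f_j(x,y)-f(x)f(y)|.$$

The absolute regularity coefficient of two random elements is the total variation distance $\sup_A|P(A)-Q(A)|$ between their joint law $P$ and the product $Q$ of their marginal laws. Write $b(l)$ for the supremum over $i$ of this coefficient for $(X_j;\ j\le i)$ and $(X_j;\ j>i+l)$. Our basic assumptions are

$$b(l)\to0,\qquad h_n\to0,\qquad nh_n\to\infty,\qquad h_n\beta_n\to0. \tag{2.1}$$

They imply $\beta_n=o(n)$. We often write $h$ for $h_n$.

The kernel $k$ is bounded and integrable, with $\int k=1$ and $vk(v)\to0$ as $|v|\to\infty$. Put

$$\hat f_n(x)=\frac1{nh}\sum_{i=1}^nk\Big(\frac{x-X_i}h\Big),\qquad T_n(x)=(nh)^{1/2}\big(\hat f_n(x)-E\hat f_n(x)\big).$$

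Thus $n^{1/2}T_n(x)$ is the centred sum of the variables $u_{n,x}(X_i)$, where $u_{n,x}(v)=h^{-1/2}k((x-v)/h)$. At a continuity point of $f$, Bochner's lemma [15] gives

$$s_n^2(x):=E\,u_{n,x}^2(X_1)\to f(x)\int k^2. \tag{2.2}$$

This does not use $\int k=1$. If $k$ has compact support it holds at every Lebesgue point.

**Example.** Divide the integers into blocks by a stationary aperiodic renewal process. Within each block put $X_i=U+iV \pmod 1$, with new independent uniform variables $U,V$ for each block. The sequence is absolutely regular and pairwise independent, so $\beta_n=0$. Comparison of the increments $X_2-X_1$ and $X_{l+4}-X_{l+3}$ shows that even the strong mixing coefficient at gap $l$ is at least a quarter of the probability that $1,\dots,l+4$ lie in one block. Hence (2.1) permits arbitrarily slow mixing.

The first lemma is the calculation of [7, Lemma 3.2].

**Lemma 2.1.** *If $u$ is bounded and integrable and $I\subset\{1,\dots,n\}$, then*

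$$\operatorname{Var}\sum_{i\in I}u(X_i)\le|I|\Big(Eu^2(X_1)+2\beta_n\Big(\int|u|\Big)^2\Big).$$

**Proof.** By the definition of $\beta_n$, we have $\sum_{j\le n}|\operatorname{Cov}(u(X_1),u(X_{1+j}))|\le\beta_n(\int|u|)^2$. □

Probability spaces will be enlarged as needed. The next result is Berbee's coupling lemma [1].

**Lemma 2.2.** *Let $W_1,\dots,W_m$ take values in a standard Borel space. Suppose that the absolute regularity coefficient of $(W_1,\dots,W_j)$ and $W_{j+1}$ is at most $b$ for each $j$. Then there are independent $W_1^*,\dots,W_m^*$ such that $W_j^*$ has the law of $W_j$ and $P(W_j\ne W_j^*)\le b$.*

Let $\gamma$ denote the standard normal law on $\mathbb R^d$, and $|\cdot|$ the Euclidean norm. The link between concentration and coupling used next is familiar from the work of Marton [13].

**Lemma 2.3.** *Let $N\ge2$ and $r=8(\log N)^{1/2}$. Suppose that $P(Y\in A)\le N^6\gamma(A)$ for all Borel sets $A\subset\mathbb R^d$. Then there is a standard normal vector $G$, a function of $Y$ and an independent uniform variable, with $P(|Y-G|>r)\le N^{-4}$.*

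**Proof.** Let $A$ be closed and let $A^r$ be its closed $r$-neighbourhood. Gaussian concentration [14] gives $\gamma(A)(1-\gamma(A^r))\le e^{-r^2/4}=N^{-16}$. If $P(Y\in A)>N^{-4}$, then $\gamma(A)\ge N^{-10}$ and so $\gamma(A^r)\ge1-N^{-6}$. Thus in all cases $P(Y\in A)\le\gamma(A^r)+N^{-4}$. By Strassen's theorem [19], this inequality for all closed $A$ yields the coupling. □

## 3. Sums of vectors in high dimension

For a square integrable random vector $Z$ in $\mathbb R^d$, define

$$\Gamma(Z)=\max E\langle Z,G\rangle,$$

the maximum being over all couplings of $Z$ with a standard normal vector $G$. Then

$$\min E|Z-G|^2=E|Z|^2+d-2\Gamma(Z),\qquad |\Gamma(Z)-\Gamma(Z')|\le\big(d\,E|Z-Z'|^2\big)^{1/2}. \tag{3.1}$$

Tanaka [20] used the fact that this distance from normality decreases when independent copies are added and rescaled. Related arguments for dependent variables, based on entropy or Fisher information, appear in [6, 11]. The feature of the following inequality is that its term in $b$ does not grow with the number of summands.

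**Theorem 3.1.** *Let $Z_1,\dots,Z_N$, $N\ge2$, be random vectors in $\mathbb R^d$, and write $S_I=\sum_{i\in I}Z_i$. Suppose that $E|S_I|^2\le2d|I|$ for every interval $I$ of indices. Suppose also that, for each $i$, the absolute regularity coefficient of $(Z_1,\dots,Z_i)$ and $(Z_{i+1},\dots,Z_N)$ is at most $b$. Then, for an absolute constant $C$,*

$$\Gamma\Big(N^{-1/2}\sum_{i=1}^NZ_i\Big)\ge\frac1N\sum_{i=1}^N\Gamma(Z_i)-Cd\Big(b^{1/4}+N^{-1/2}+\Big(\frac{\log^5N}d\Big)^{1/2}\Big).$$

**Proof.** *Choice of cuts.* Let $I_0=\{1,\dots,N\}$ and $Z_I=(Z_j;\ j\in I)$. A cut $i$ divides an interval $I$ into nonempty parts $I^-=\{j\in I:j\le i\}$ and $I^+=I\setminus I^-$. Let $P_I$ be the law of $Z_I$, and $Q_{I,i}$ the product of the laws of $Z_{I^-}$ and $Z_{I^+}$. Let $R_{I,i}\in[0,\infty]$ be the ratio of the densities of $P_I$ and $Q_{I,i}$ with respect to their sum. For $t>0$,

$$P_I(A\cap\{R_{I,i}\le t\})\le t\,Q_{I,i}(A),\qquad Q_{I,i}(R_{I,i}>t)\le1/t. \tag{3.2}$$

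We regard $R_{I,i}$ as a random variable by evaluating it at $Z_I$.

Call $i$ *free* if $R_{I_0,i}\le2$. On the complementary set $Q_{I_0,i}\le P_{I_0}/2$, so

$$P(i\text{ is not free})\le2b. \tag{3.3}$$

Since $Q_{I,i}$ is a marginal of $Q_{I_0,i}$, (3.2) also gives

$$P(i\text{ is free},\ R_{I,i}>N^5)\le2N^{-5}. \tag{3.4}$$

If $|I|\ge2$, say that $I$ *splits* at the smallest $i$ for which $|I^-|,|I^+|\ge|I|/3$ and $R_{I,i}\le N^5$. If there is no such $i$, call $I$ *blocked*. These notions depend only on $Z_I$.

*Construction of normal vectors.* Attach auxiliary random variables to each interval, independently for different intervals and independently of the $Z_i$. By induction on $|I|$ we construct, for every interval $I$, a standard normal vector $G_I$. It will be a function of $Z_I$ and the auxiliary variables of $I$ and its subintervals.

For $I=\{i\}$, choose $G_I=G_i$ with $E\langle Z_i,G_i\rangle=\Gamma(Z_i)$. For $|I|\ge2$, put

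$$\tilde G_I=|I|^{-1/2}\big(|I^-|^{1/2}G_{I^-}+|I^+|^{1/2}G_{I^+}\big)$$

when $I$ splits into $I^-$ and $I^+$. When $I$ is blocked, let $\tilde G_I$ be an auxiliary standard normal vector.

Fix a cut $i$, and suppose that $Z_I$ is given the law $Q_{I,i}$. Then $(Z_{I^-},G_{I^-})$ and $(Z_{I^+},G_{I^+})$ become independent and keep their own laws. The displayed combination is therefore standard normal under this law. Applying (3.2) to each possible cut and adding the blocked case, we obtain

$$P(\tilde G_I\in A)\le\big((N-1)N^5+1\big)\gamma(A)\le N^6\gamma(A).$$

Let $G_I$ be obtained from $\tilde G_I$ by Lemma 2.3. This completes the induction.

With $r=8(\log N)^{1/2}$, let $\Omega$ be the event that the following hold for every $I$ with $|I|\ge2$.

(a) $R_{I,i}\le N^5$ for each free cut $i$ of $I$.

(b) $|G_I-\tilde G_I|\le r$.

(c) If $I$ splits, then $|\langle S_{I^-},G_{I^+}\rangle|\le r|S_{I^-}|$ and $|\langle S_{I^+},G_{I^-}\rangle|\le r|S_{I^+}|$.

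(d) If $I$ is blocked, then $|\langle S_I,\tilde G_I\rangle|\le r|S_I|$.

By (3.2) and the independence just noted, the probability that $I$ splits at a given $i$ and (c) fails is at most $4N^5e^{-r^2/2}$. The probability that (d) fails is at most $2e^{-r^2/2}$. There are at most $N^2$ intervals and $N^3$ pairs $(I,i)$. With (3.4) and Lemma 2.3, this gives $P(\Omega^c)\le CN^{-2}$.

*Summation.* Write $\Psi(I)=|I|^{1/2}\langle S_I,G_I\rangle$. On $\Omega$ we have

$$\Psi(I)\ge\Psi(I^-)+\Psi(I^+)-r|I|^{1/2}\big(|S_I|+|S_{I^-}|+|S_{I^+}|\big)$$

if $I$ splits, and $\Psi(I)\ge-2r|I|^{1/2}|S_I|$ if $I$ is blocked.

Starting with $I_0$, split repeatedly until only singletons and blocked intervals remain. Let $\mathcal T$ be the resulting tree, and $D$ the union of its blocked leaves. Since $|I|\le3|I^\pm|$, it follows that on $\Omega$

$$\Psi(I_0)\ge\sum_{i\notin D}\langle Z_i,G_i\rangle-4r\sum_{I\in\mathcal T}|I|^{1/2}|S_I|. \tag{3.5}$$

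The last sum is bounded by the Rademacher–Menshov device. Let $V$ be the sum of $|S_J|^2$ over all dyadic intervals $J\subset I_0$, so that $EV\le CdN\log N$. Every interval is a disjoint union of at most $C\log N$ dyadic ones. The intervals in one generation of $\mathcal T$ are disjoint, so for that generation

$$\sum|S_I|^2\le CV\log N,\qquad \sum|I|^{1/2}|S_I|\le(CNV\log N)^{1/2}.$$

There are at most $C\log N$ generations. Hence

$$E\Big[4r\sum_{I\in\mathcal T}|I|^{1/2}|S_I|\Big]\le CNd^{1/2}(\log N)^{5/2}. \tag{3.6}$$

An interval with $|I|\ge2$ has at least $|I|/5$ cuts with $|I^\pm|\ge|I|/3$. If it is blocked and $\Omega$ occurs, none of these cuts is free. The leaves are disjoint, so (3.3) gives $E[|D|1_\Omega]\le10bN$.

The events $F_i=\{i\in D\}\cup\Omega^c$ therefore have average probability at most $10b+CN^{-2}$. Since $E|G_i|^4\le3d^2$, Hölder's inequality and concavity give

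$$\sum_iE\big[|\langle Z_i,G_i\rangle|1_{F_i}\big]\le Cd\sum_iP(F_i)^{1/4}\le CNd\,(b^{1/4}+N^{-1/2}).$$

In the same way, $E[|\Psi(I_0)|1_{\Omega^c}]\le CNd\,N^{-1/2}$.

Now integrate (3.5) over $\Omega$ and use these two bounds with (3.6). The theorem follows because $E\Psi(I_0)\le N\,\Gamma(N^{-1/2}S_{I_0})$. □

## 4. Asymptotic normality

**Theorem 4.1.** *Assume (2.1), and let $h_n=O((\log n)^{-a})$ for some $a>6$. There is a set $\mathcal E$ of Hausdorff dimension at most $6/a$ such that*

$$(nh_n)^{1/2}\big(\hat f_n(x)-E\hat f_n(x)\big)\Rightarrow N\Big(0,\ f(x)\int k^2\Big) \tag{4.1}$$

*at every continuity point $x\notin\mathcal E$ with $f(x)>0$. In particular, if $h_n=O(n^{-p})$ for some $p>0$, then $\mathcal E$ may be taken to have dimension zero.*

*If $k$ has compact support, continuity points may be replaced by Lebesgue points. In that case (4.1) holds almost everywhere on $\{f>0\}$ with no regularity assumption on $f$.*

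The proof uses three lemmas. In them (2.1) is assumed, and $k$ is any bounded function vanishing outside $[-1,1]$. Fix an integer $M\ge1$ and put

$$A_n(M)=\{y:\ s_n^2(y)\ge1/M,\ \ P(|X_1-y|\le h)\le Mh\}.$$

Constants $C$ may now depend on $k$ and $M$. In the first two lemmas $n$ may be restricted to a subsequence.

Let $y_1,\dots,y_d\in A_n(M)$ be more than $2h$ apart. The points and their number $d\ge1$ may depend on $n$, and we suppose that $dh\to0$. Define

$$\xi(v)=\big(u_{n,y_c}(v)/s_n(y_c)\big)_{c\le d},\qquad \xi_i=\xi(X_i)-E\xi(X_i).$$

By Lemma 2.1, uniformly in $I\subset\{1,\dots,n\}$,

$$E\Big|\sum_{i\in I}\xi_i\Big|^2\le(1+Ch\beta_n)\,d|I|=(1+o(1))\,d|I|. \tag{4.2}$$

We first treat short samples by a Poisson approximation of the kind used for exceedances by Leadbetter [12].

**Lemma 4.2.** *Fix $K\ge1$, and let $\ell=\lfloor K/h\rfloor$ and $W=\ell^{-1/2}\sum_{i\le\ell}\xi_i$. Then*

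$$\liminf_n\Gamma(W)/d\ge1-\varepsilon(K),$$

*where $\varepsilon(K)\to0$ as $K\to\infty$.*

**Proof.** Let $H=\bigcup_c[y_c-h,y_c+h]$, and call an observation in $H$ a *hit*. The set $H$ has length $2dh$ and probability at most $Mdh$. The $\ell^1$ norm of $\xi$ satisfies $|\xi(v)|_1\le Ch^{-1/2}1_H(v)$.

Fix $0<\theta<1$, and put $q=\lfloor\theta/(dh)\rfloor$ and $g=\lfloor q^{1/2}\rfloor$. Both tend to infinity. If $\nu$ is the number of hits among $q$ consecutive observations, then for large $n$

$$E\nu(\nu-1)\le q^2(Mdh)^2+2q\beta_q(2dh)^2\le C\theta^2, \tag{4.3}$$

because $\beta_q=o(q)$.

Compare the point process formed by the values of these hits with a Poisson process of intensity $qf1_H$. For either process, the measure

$$A\mapsto P(\text{there is exactly one point, and it lies in }A)$$

is dominated by $qf1_H\,dv$. By (4.3) and its Poisson counterpart, its total mass falls short of that of $qf1_H\,dv$ by at most $C\theta^2$. Configurations with two or more points have probability at most $C\theta^2$. The two laws are therefore within $C\theta^2$ in total variation.

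Take $m=\lfloor\ell/(q+g)\rfloor$ blocks of length $q$ in $\{1,\dots,\ell\}$, separated by gaps of length $g$. By Lemma 2.2, their hits can be coupled with independent Poisson processes so that each pair differs with probability at most $C\theta^2+b(g)$. If $\nu,\nu'$ are the numbers of points in a pair, then

$$E[(\nu+\nu')1_{\{\text{the pair differs}\}}]\le2P(\text{the pair differs})+E\nu(\nu-1)+E\nu'(\nu'-1)\le C\theta^2+2b(g).$$

Add an independent Poisson process of intensity $(\ell-mq)f1_H$ for the remaining indices. Their number is at most $\ell g/q+2q\le(2\theta+o(1))\ell$. We have now coupled all the hits with a Poisson process $\Pi$ of intensity $\ell f1_H$, and the expected number of unmatched points is at most $C\ell dh(\theta+o(1))$. Hence

$$W'=\ell^{-1/2}\Big(\sum_{v\in\Pi}\xi(v)-\ell E\xi(X_1)\Big)$$

satisfies $E|W-W'|_1\le CK^{1/2}d(\theta+o(1))$.

The coordinates of $\xi$ have disjoint supports, so those of $W'$ are independent. Each is a centred compound Poisson variable of variance one, whose characteristic exponent differs from $-t^2/2$ by at most $C|t|^3K^{-1/2}$. Weak convergence with bounded variances implies convergence in the $L^1$ Wasserstein distance. Each coordinate can thus be coupled with a standard normal variable at mean distance at most $\eta(K)$, where $0<\eta(K)\to0$.

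Choosing $\theta$ small, we obtain for large $n$ a standard normal vector $G$ with $E|W-G|_1\le2\eta(K)d$. Also $E|W-G|^2\le9d$ by (4.2). Truncating the coordinates of $G$ at a level $t$ gives

$$E\langle W,G\rangle\ge d-2t\eta(K)d-3d\big(E[\zeta^21_{\{|\zeta|>t\}}]\big)^{1/2},$$

where $\zeta$ is $N(0,1)$. Take $t=\eta(K)^{-1/2}$. □

**Lemma 4.3.** *If also $d/\log^5n\to\infty$, there are independent standard normal variables $G_1,\dots,G_d$, depending on $n$, such that*

$$\frac1d\sum_{c=1}^dE\Big(\frac{T_n(y_c)}{s_n(y_c)}-G_c\Big)^2\to0.$$

**Proof.** The vector in question is $Z=n^{-1/2}\sum_{i\le n}\xi_i$. Fix $K\ge1$ and put

$$\ell=\lfloor K/h\rfloor,\qquad g=\lfloor\ell^{1/2}\rfloor,\qquad N=\lfloor n/(\ell+g)\rfloor.$$

Then $g\to\infty$, $N\to\infty$ and $N\ell/n\to1$. Take $N$ blocks of length $\ell$, separated by gaps of length $g$. Let $Z_j$ be $\ell^{-1/2}$ times the sum of the $\xi_i$ over block $j$.

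By (4.2), Theorem 3.1 applies for large $n$ with $b=b(g)\to0$, and its error term is $o(d)$. Again by (4.2),

$$E\Big|Z-N^{-1/2}\sum_jZ_j\Big|^2=o(d).$$

Lemma 4.2 and (3.1) now give $\liminf\Gamma(Z)/d\ge1-\varepsilon(K)$. Let $K\to\infty$. Since $E|Z|^2\le(1+o(1))d$, the identity in (3.1) completes the proof. □

Let $\Phi$ be the standard normal distribution function, and set

$$\mathcal E_n(M)=\Big\{y\in A_n(M):\ \sup_t\big|P\big(T_n(y)/s_n(y)\le t\big)-\Phi(t)\big|>1/M\Big\}.$$

**Lemma 4.4.** *If $h_n\log^5n\to0$, then $\mathcal E_n(M)$ can be covered by $O(\log^5n)$ intervals of length $4h_n$.*

**Proof.** Take a maximal subset of $\mathcal E_n(M)$ whose points are more than $2h$ apart. It suffices to show that its size is $O(\log^5n)$. Otherwise, along a subsequence, we can select $d$ of its points with $d/\log^5n\to\infty$ and $dh\to0$.

For any variable $Y$, any standard normal $G$ and any $\delta>0$,

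$$\sup_t|P(Y\le t)-\Phi(t)|\le\delta+\delta^{-2}E(Y-G)^2.$$

Every term in the average of Lemma 4.3 is therefore at least $(2M)^{-3}$, a contradiction. □

**Proof of Theorem 4.1.** Suppose first that $k$ is bounded, has compact support and satisfies $\int k^2>0$. The condition $\int k=1$ will not be used. After rescaling $k$ and $h_n$, we may assume that the support lies in $[-1,1]$.

For each $M$, classify the integers $n$ by the pair

$$\big(\lfloor M\log n\rfloor,\ \lfloor M\log(1/h_n)\rfloor\big).$$

Let $\mathcal N_M$ contain one representative of each nonempty class. Let $\mathcal E(M)$ be the set of points lying in $\mathcal E_n(M)$ for infinitely many $n\in\mathcal N_M$.

The representatives with first index $j$ have $h_n=O(j^{-a})$ and distinct second indices. Summing a geometric series, their values of $h_n^s$ total $O(j^{-as})$. Hence, for $s>6/a$,

$$\sum_{n\in\mathcal N_M}h_n^s\log^5n<\infty.$$

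By Lemma 4.4, $\mathcal E(M)$ has $s$-dimensional Hausdorff measure zero. Thus $\mathcal E=\bigcup_M\mathcal E(M)$ has dimension at most $6/a$.

Let $x\notin\mathcal E$ be a Lebesgue point with $f(x)>0$. If $M$ is large, then $x\in A_n(M)$ for all large $n$. Write $n'$ for the representative of the class of $n$. For large $n$, the distribution function of $T_{n'}(x)/s_{n'}(x)$ is within $1/M$ of $\Phi$.

Both $n/n'$ and $\lambda=h_n/h_{n'}$ lie in $[e^{-1/M},e^{1/M}]$. The function $u=u_{n,x}-u_{n',x}$ satisfies $(\int|u|)^2=O(h)$ and, since $x$ is a Lebesgue point,

$$Eu^2(X_1)=f(x)\int\big(k(v)-\lambda^{1/2}k(\lambda v)\big)^2dv+o(1).$$

Apply Lemma 2.1 to this difference, to the terms between $n$ and $n'$, and to the change of normalization. Dilation is continuous in $L^2$, so

$$\lim_{M\to\infty}\limsup_{n\to\infty}E\big(T_n(x)-T_{n'}(x)\big)^2=0.$$

Together with (2.2), this proves (4.1) at $x$.

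For a general kernel, apply this result to $k1_{[-R,R]}$ for all large integers $R$, and take the union of the exceptional sets. At a continuity point, Lemma 2.1 and (2.2) show that the omitted part of $T_n(x)$ has limiting upper variance at most $f(x)\int_{|v|>R}k^2$. Letting $R\to\infty$ gives (4.1).

Finally, if $h_n=O(n^{-p})$, the set of points concerned at which (4.1) fails has dimension at most $6/a$ for every $a$. □

The same argument removes the exceptional set if a very slow rate is available. For $h_n=n^{-p}$, $0<p<1$, the additional condition below holds when $b(l)=o((\log l)^{-5})$.

**Theorem 4.5.** *If (2.1) holds and $b(\lfloor h_n^{-1/2}\rfloor)\log^5n\to0$, then (4.1) holds at every continuity point with $f(x)>0$.*

**Proof.** As before, it suffices to treat $k$ supported in $[-1,1]$. Choose $d$ with $d/\log^5n\to\infty$ and $d\,b(\lfloor h^{-1/2}\rfloor)\to0$. Repeat the proof of Lemma 4.3, taking the coordinates from $d$ independent copies of the sequence, all at the point $x$.

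The bound (4.2) is unchanged. The conclusion of Lemma 4.2 follows from its one-dimensional case by coupling the coordinates independently. Theorem 3.1 applies with $b=d\,b(g)\to0$. All coordinates have the law of $T_n(x)/s_n(x)$, so this law converges to $N(0,1)$. □

We do not claim that the logarithmic exponents in this section are best possible.

## 5. Two counterexamples

Let $\alpha(l)$ be the strong mixing coefficient, that is, the supremum of $|P(A\cap B)-P(A)P(B)|$ over past events $A$ and future events $B$ separated by $l$ indices.

**Theorem 5.1.** *Let $k=1_{[-1/2,1/2]}$ and $h_n=n^{-1/5}$. For each of the following statements there is a stationary, pairwise independent sequence, uniform on $(0,1)$, for which it holds.*

(i) *The sequence is absolutely regular, and (4.1) fails at $x=1/3$.*

(ii) *The sequence is strongly mixing, and (4.1) fails for almost every $x\in(0,1)$.*

In both cases $\beta_n=0$. The construction cancels negative correlations by means of rare events, an idea found in Herrndorf [9] and Bradley [4].

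We use three standard facts (see [5] and [10, Chapter IV]).

- Both mixing coefficients are subadditive when independent processes are joined.
- For jointly normal vectors with canonical correlations $\rho_j$, the strong mixing coefficient is at most $\max_j\rho_j$.
- The mutual information of such vectors is $\mathcal I=-\frac12\sum_j\log(1-\rho_j^2)$, and their absolute regularity coefficient is at most $\mathcal I^{1/2}$.

**Proof.** *A sequence of signs.* Fix a large integer $J$. For each $J<j\le2J$ and $s\in\mathbb Z$, take an independent Poisson number, of mean $\lambda_j=4^{-j-1}/J$, of copies of the interval $(s,s+2^j]$. Give the copies independent fair signs. Let $B_i$ be the sign of the copy covering $i$ if there is exactly one, and let $B_i=0$ otherwise.

The mean number of copies covering both $0$ and $m$ is $\Lambda(m)=\sum_j\lambda_j(2^j-|m|)_+$. It vanishes for $|m|\ge4^J$, and

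$$\sum_{m\in\mathbb Z}\Lambda(m)=\tfrac14,\qquad\Lambda(0)\le2^{-J},\qquad\Lambda(m)\le\frac1{J|m|}\quad(m\ne0).$$

By symmetry of the signs,

$$EB_0B_m=\Lambda(m)e^{\Lambda(m)-2\Lambda(0)}\in[\Lambda(m)/2,\ \Lambda(m)]. \tag{5.1}$$

Put $\varrho(0)=1$ and $\varrho(m)=-\sin(\frac\pi2EB_0B_m)$ for $m\ne0$. Since $\sum_{m\ne0}|\varrho(m)|<\frac12$, this is the covariance of a centred stationary normal sequence $\{Y_i\}$ whose covariance matrices have all eigenvalues at least $\frac12$. Take $Y$ independent of $B$.

Given $Y$ and $B$, let the signs $\sigma_i$ be independent with means $(\operatorname{sgn}Y_i+B_i)/2$. For $m\ne0$,

$$4E\sigma_0\sigma_m=\tfrac2\pi\arcsin\varrho(m)+EB_0B_m=0.$$

Thus the $\sigma_i$ are pairwise independent fair signs. They are stationary and $4^J$-dependent, and $E[\sigma_i\mid B]=B_i/2$.

The cross-covariance matrix of $(Y_i;\ i\le0)$ and $(Y_i;\ i\ge1)$ is $(\varrho(i+j+1))_{i,j\ge0}$. By Hilbert's inequality its operator norm is at most $C/J$. Its squared Hilbert–Schmidt norm is $\sum_{m\ge1}m\varrho(m)^2\le C/J$. Hence the canonical correlations of any finite parts of the past and future satisfy

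$$\max_j\rho_j\le C/J,\qquad\sum_j\rho_j^2\le C/J. \tag{5.2}$$

The past and future of $B$ become independent if the copies covering both $0$ and $1$ are deleted. Their absolute regularity coefficient is therefore at most $3\cdot2^{-J}$.

*The process.* We generate the binary digits of all the $X_i$, one place at a time. Let $t_r=4^r$ and $J_r=2(t_r+1)$, for all sufficiently large $r$. The *cells* of stage $r$ are the dyadic intervals determined by the first $t_r-1$ digits. In case (i) only the cell containing $1/3$ is *active*. In case (ii) every cell is active.

Give each active cell an independent copy of $\sigma$ with $J=J_r$. At the $m$th visit of the sequence to that cell, digit $t_r$ is $(1+\sigma_m)/2$. All other digits are independent and fair. By induction on the place, $\{X_i\}$ is stationary, uniform and pairwise independent.

*Mixing.* Let $V_i$ consist of the first $t_r-1$ digits of $X_i$, and condition on the sequence $V$. Consider the digits in place $t_r$ at times up to $i$, and those at times after $i+l$. The conditional law of the first group depends only on $(V_j;\ j\le i)$. Since the sign sequences are stationary and independent, that of the second depends only on $(V_j;\ j>i+l)$. Adding this place therefore increases either mixing coefficient by at most the expected conditional coefficient of the two groups.

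The conditional coefficient is zero if every cell is visited at least $4^{J_r}$ times in the gap. The probability $p_r(l)$ that this fails tends to zero as $l\to\infty$, by Chebyshev's inequality.

In case (i), (5.2) bounds the conditional absolute regularity coefficient by $e_r=CJ_r^{-1/2}$. In case (ii), the normal sequences of the different cells are independent, so their joint largest canonical correlation is still at most $C/J_r$. The conditional strong mixing coefficient is then at most $e_r=C/J_r+3\cdot2^{t_r-J_r}$.

In both cases $\sum_re_r<\infty$. Letting the number of digits increase, we find that $b(l)$ in case (i), and $\alpha(l)$ in case (ii), are at most $\sum_re_rp_r(l)$. This tends to zero by dominated convergence.

*Failure of the limit.* Suppose that digits $t_r+1$ and $t_r+2$ of $x$ differ for infinitely many $r$. This holds for $x=1/3$ and for almost every $x$. In case (i) take $x=1/3$. For such $r$, put $J=J_r$ and $n=2^{5(t_r+1)}$. Then $h=2^{-t_r-1}$ and $nh=4^J$. The interval $[x-h/2,x+h/2]$ lies in one half of an active cell of length $4h$.

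Let $B$ be the process attached to this cell, and let $\nu$ be the number of visits to the cell up to time $n$. Then $\nu$ is independent of the cell's sign sequence and of $B$, and $\operatorname{Var}\nu\le E\nu=4^{J+1}$. The later digits of each $X_i$ are conditionally independent and fair, so

$$E[T_n(x)\mid B]=\pm\,2^{-J-3}\sum_{m\ge1}w_mB_m,\qquad w_m=P(\nu\ge m). \tag{5.3}$$

Chebyshev's inequality gives $w_m\ge\frac12$ for $m\le2\cdot4^J$. By (5.1), the covariances of $B$ are nonnegative, vanish at lags of $4^J$ or more, and have sum at least $\frac18$. The second moment of (5.3) is therefore bounded away from zero.

On the other hand,

$$\sum_{m>8\cdot4^J}w_m=E(\nu-2E\nu)_+\le1,$$

and the probability that $B_m\ne0$ for some $1\le m\le8\cdot4^J$ is at most $9\cdot4^J\sum_j\lambda_j\le1/J$. Thus (5.3) tends to zero in probability.

The squares of the variables (5.3) are consequently not uniformly integrable. By Jensen's inequality, neither are the $T_n^2(x)$. But pairwise independence gives $ET_n^2(x)\to1$, so (4.1) would imply their uniform integrability. Hence (4.1) fails at $x$. □
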